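# A Short Proof of the Oracle Property of Parsimonious Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zou, Liang, and Carroll (2020) average nested least squares fits, choosing the weights by a Mallows-type criterion with a diverging penalty. Their main theorem says that the average selects the variables of the smallest correct model and is asymptotically normal. We give a short, self-contained proof based on one orthogonal splitting of the criterion. Besides their conditions on the design and the variance estimator, we use uniformly bounded error moments of some order above two, and a lower bound on the nonzero coefficients that their proof uses tacitly. For exact selection, the smallest correct model may have boundedly many zero coefficients, or any number if the errors have densities; the original proof permits none. Examples show that none of these qualifications can simply be deleted. When the nonzero coefficients are bounded away from zero, the proof weakens the growth condition $\phi_nv^2=o(n^{1/2})$ to $\phi_nv=o(n^{1/2})$, where $\phi_n$ is the penalty factor and $v$ is the size of the smallest correct model.

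**Keywords:** Asymptotic optimality; Frequentist model averaging; Nested models; Oracle property; Parsimony.

## 1. Introduction

Weight choice by penalized least squares has been studied extensively since Hansen (2007) and Wan, Zhang, and Zou (2010). Zhang, Zou, Liang, and Carroll (2020), henceforth ZZLC, let the penalty factor diverge and called the result parsimonious model averaging (PMA). Their main result is an oracle property in diverging dimension (their Theorem 2). Its proof partitions the matrix of the criterion into nine blocks to remove the overfitted models. It then bounds each underfitted weight by a separate perturbation, and finally appeals to the adaptive elastic-net theory of Zou and Zhang (2009).

Related results were obtained by Zhang and Liu (2019) in fixed dimension and by Fang, Yuan, and Tian (2023), whose optimality result for correct models uses a restricted weight set. The closest later work is Xu and Zhang (2024), who compare the loss of PMA with that of the smallest correct model for iid errors with more than four moments. Another line of work diagonalizes the criterion through cumulative weights (Hansen 2014; Peng, Li, and Yang 2023), and Chen, Klusowski, and Tan (2023) solve a closely related problem by isotonic regression. Our proof needs no change of variables and no formula for the minimizer. It has four features.

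(a) (*One identity*) The criterion is a constant, plus a function of the underfitted weights, plus a function of the overfitted weights. At a minimizer neither function is positive. This observation replaces both lemmas of ZZLC.

(b) (*No analysis of underfitted estimators*) Let $\delta$ be the total underfitted weight and $D$ the distance between the PMA fit and the fit of the smallest correct model. The identity bounds $D^2$ by a multiple of $\delta$, and a single coefficient bounds $\delta$ by a multiple of $D$. Hence $D$ is small, and Lyapunov's central limit theorem finishes the proof.

(c) (*Many candidates*) ZZLC's bound (A.2) treats one overfitted model at a time, which does not suffice when their number diverges. A short truncation argument supplies the uniform bound.

(d) (*Explicit assumptions*) Read with no lower bound on the signal, the printed theorem is false. We prove it under the reading that the original proof requires, and under weaker conditions. Remark 2 gives the exact comparison.

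Several ingredients are borrowed. Moving weight to the smallest correct model, and projecting on the span of all candidates, are devices of ZZLC. Orthogonality of nested increments underlies the cumulative-weight literature cited above. Comparing a penalized criterion at its minimizer and at an oracle is the familiar "basic inequality." Truncation along a geometric sequence comes from proofs of the strong law, such as Etemadi (1981).

Section 2 states the results, with the theorems numbered as in ZZLC. Section 3 gives the examples and Section 4 concludes. The Appendix contains the proofs; the core of the argument is A.1–A.3.

## 2. Estimation and Main Results

Let
$$y=\mu+\epsilon,\qquad \mu=X\beta, \tag{1}$$
where $X=(x_{im})$ is a nonrandom $n\times p_n$ matrix and the errors $\epsilon_i$ are independent, with mean zero and fixed variance $\sigma^2>0$. The design, the coefficients, and the candidate models may depend on $n$. Limits are taken as $n\to\infty$.

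### 2.1. Candidate Models and the Criterion

Candidate $j$ uses the first $v_j$ columns of $X$, assumed linearly independent, where $0<v_1<\cdots<v_{q_n}$. Let $P_j$ be the orthogonal projection on their span, and let $\hat\beta^{(j)}\in\mathbb R^{p_n}$ be the least squares estimator padded with zeros. For $w$ in the unit simplex $\mathcal W\subset\mathbb R^{q_n}$, put $P(w)=\sum_jw_jP_j$. The PMA criterion is
$$S_n(w)=\|y-P(w)y\|^2+\tau\operatorname{tr}P(w),\qquad \tau=\phi_n\hat\sigma^2. \tag{2}$$
Here $\phi_n>0$ is nonrandom, and $\hat\sigma^2=\|y-P_{j^*}y\|^2/(n-v_{j^*})$ for some candidate $j^*$ with $v_{j^*}<n$, which may be chosen from the data. Let $\hat w$ be any measurable minimizer of (2) over $\mathcal W$. The PMA estimator is $\hat\beta=\sum_j\hat w_j\hat\beta^{(j)}$.

### 2.2. Parsimony When a Correct Candidate Exists

A candidate is *correct* if it contains $\tilde{\mathcal A}=\{m:\beta_m\ne0\}$. In Sections 2.2 and 2.3 we assume that a correct candidate exists, and let $q^*$ index the smallest one. Candidates $j<q^*$ are *underfitted* and candidates $j>q^*$ are *overfitted*. Write
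$$v=v_{q^*},\qquad P=P_{q^*},\qquad \hat\beta^*=\hat\beta^{(q^*)},\qquad \mathcal A=\{1,\dots,v\},$$
and define
$$D=\|X(\hat\beta-\hat\beta^*)\|,\qquad M=\max_{j>q^*}\frac{\|(P_j-P)\epsilon\|^2}{v_j-v},$$
with $M=0$ if no candidate is overfitted. The first lemma is deterministic.

**Lemma 1.** If $\tau>2M$, then $\hat w_j=0$ for all $j>q^*$, and $D^2\le\tau v(1-\hat w_{q^*})$.

To apply it, we need $\tau$ to be large and $M$ to be bounded.

*Condition (C.1).* For some constants $0<c_1<c_2<\infty$, $\Pr(c_1\le\hat\sigma^2/\sigma^2\le c_2)\to1$.

**Lemma 2.** We have $EM=O(1)$ if the number of overfitted candidates is bounded, or if there are constants $\kappa>0$ and $K<\infty$ such that
$$E|\epsilon_i|^{2+\kappa}\le K\quad\text{for all } i \text{ and } n. \tag{3}$$

Under either hypothesis, Condition (C.1) and $\phi_n\to\infty$ give $\Pr(\tau>2M)\to1$ by Markov's inequality. Lemma 1 then yields the following theorem.

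**Theorem 1 (Parsimony).** Assume Condition (C.1), $\phi_n\to\infty$, and either hypothesis of Lemma 2. Then
$$\Pr(\hat\beta_m=0\text{ for all }m\notin\mathcal A)\to1. \tag{4}$$

*Remark 1.* ZZLC state (4) with neither hypothesis of Lemma 2. Example 3 shows that it can then fail. Their oracle property does assume a moment of order $2+\kappa$.

### 2.3. Asymptotic Distribution When a Correct Candidate Exists

Let $X^*$ consist of the first $v$ columns of $X$, and let $\hat{\mathcal A}=\{m:\hat\beta_m\ne0\}$. Put $b_n=\min_{m\in\tilde{\mathcal A}}|\beta_m|$, with $b_n=1$ if $\beta=0$.

*Condition (C.2).* For some constant $\kappa_1>0$, $\lambda_{\min}(n^{-1}X^{*\mathrm T}X^*)\ge\kappa_1$.

*Condition (C.3).* The bound (3) holds, and $n^{-1}\max_i\sum_{m\le v}x_{im}^2\to0$.

ZZLC's version of (C.3) also bounds the largest eigenvalue and requires $\log v/\log n$ to converge. We need neither.

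**Theorem 2 (Oracle property).** Assume Conditions (C.1)–(C.3), $\phi_n\to\infty$, and
$$\frac{\phi_nv}{n^{1/2}b_n}\to0. \tag{5}$$

(i) For any sequence of nonrandom unit vectors $\alpha\in\mathbb R^v$,
$$\alpha^{\mathrm T}(X^{*\mathrm T}X^*)^{1/2}(\hat\beta_{\mathcal A}-\beta_{\mathcal A})\xrightarrow{d}N(0,\sigma^2). \tag{6}$$

(ii) $\Pr(\tilde{\mathcal A}\subseteq\hat{\mathcal A}\subseteq\mathcal A)\to1$. In particular, if $\mathcal A=\tilde{\mathcal A}$, then
$$\Pr(\hat{\mathcal A}=\mathcal A)\to1. \tag{7}$$

(iii) Conclusion (7) also holds if $|\mathcal A\setminus\tilde{\mathcal A}|$ is bounded, or if every $\epsilon_i$ has a density.

*Remark 2 (Comparison with the original statement).* ZZLC assert (6) and (7) when $\phi_n\to\infty$ and $\phi_nv^2n^{-1/2}\to0$. Their proof relies on two conventions.

First, the step from their (A.10) to their (A.11) treats $\min_{m\in\mathcal A}\beta_m^2$ as bounded away from zero. This means that $\mathcal A=\tilde{\mathcal A}$ and $\inf_n b_n>0$. Second, their condition $E|\epsilon_i|^{2+\kappa}<\infty$ must be read uniformly, as in (3). This is automatic for an iid sequence.

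With these conventions their hypotheses imply ours, so parts (i) and (ii) give their whole theorem, with $v^2$ improved to $v$. Condition (5) also allows $b_n\to0$, and part (iii) covers cases that their proof does not reach. Section 3 shows that the unqualified statement is false.

### 2.4. Asymptotic Optimality Under Misspecification

ZZLC's remaining theorem also has a short proof. Now let $\mu\in\mathbb R^n$ be arbitrary. Define
$$L_n(w)=\|P(w)y-\mu\|^2,\qquad R_n(w)=EL_n(w),\qquad \xi_n=\inf_{w\in\mathcal W}R_n(w),$$
and let $d_n$ be the dimension of the span of all candidate predictors.

*Condition (C.4).* $d_n/\xi_n\to0$.

**Theorem 3 (Asymptotic optimality).** Assume Conditions (C.1) and (C.4), and $\phi_nd_n/\xi_n\to0$. Then
$$L_n(\hat w)\big/\inf_{w\in\mathcal W}L_n(w)\xrightarrow{p}1. \tag{8}$$
If, moreover, $L_n(\hat w)/\xi_n$ is uniformly integrable or $j^*$ is nonrandom, then
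$$EL_n(\hat w)/\xi_n\to1. \tag{9}$$

Thus the uniform integrability assumed by ZZLC is unnecessary when $j^*$ is chosen in advance. For $\phi_n=2$, Peng (2025, 2026) gives finite-sample oracle inequalities under fourth-moment or sub-Gaussian assumptions. Theorem 3 uses only second moments.

### 2.5. High Dimensions and Nonnested Overfitted Models

No proof restricts $p_n$, so the results hold for $p_n>n$. The proof of Lemma 1 does not require the overfitted candidates to be nested among themselves. If there are $N_n$ of them, each strictly containing model $q^*$, then $EM\le\sigma^2N_n$ by the first step of A.2. Theorems 1 and 2 therefore extend to this case when $N_n=o(\phi_n)$. The proof of Theorem 3 uses no nesting.

## 3. Examples

In each example $\sigma=1$, $\phi_n=\log n$, $j^*=q^*$, and the columns of $X$ are orthogonal. Since $\|\epsilon\|^2/n\xrightarrow{p}1$ and $v=o(n)$, we have $\hat\sigma^2\xrightarrow{p}1$. Every printed hypothesis of ZZLC's Theorem 2 is satisfied.

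*Example 1 (A signal bound is needed).* Take normal errors, $p_n=v=\lceil n^{1/8}\rceil$, $X^{\mathrm T}X=nI$, and two candidates of sizes $v_1<v$. Put $z=n\sum_{m>v_1}(\hat\beta^*_m)^2$. Up to a constant, the criterion is $w_1^2z-\tau w_1(v-v_1)$, so
$$\hat w_1=\min\{1,\tau(v-v_1)/(2z)\},\qquad \hat\beta_v=(1-\hat w_1)\hat\beta_v^*.$$
If $v_1=v-1$ and $\beta_m=2^{-m}$, then $z=O_p(1)$ and $\Pr(\hat\beta_v=0)\to1$. Both (6) and (7) fail.

Next let $v_1=1$, and let the only nonzero coefficient be $\beta_v=\phi_nvn^{-1/2}$. Then $n^{1/2}\hat\beta_v^*/(\phi_nv)$ and $z/(\phi_nv)^2$ both tend to one in probability. Hence $n^{1/2}\hat w_1\hat\beta_v^*\xrightarrow{p}1/2$, and
$$n^{1/2}(\hat\beta_v-\beta_v)\xrightarrow{d}N(-1/2,1).$$
Thus boundedness of the ratio in (5) is not enough.

*Example 2 (Part (iii) needs a restriction).* Let the errors be independent random signs, and let $p_n=v=\lceil n^{1/8}\rceil$. Choose $v$ disjoint groups of $2v$ observations, and let column $m$ be $\{n/(2v)\}^{1/2}$ times the indicator of group $m$. Take $\beta=(0,\dots,0,1)^{\mathrm T}$ and $v_j=j$.

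For $m<v$, the events $\{\hat\beta_m^*=0\}$ are independent, and each has probability $\binom{2v}{v}4^{-v}\ge1/(2\sqrt v)$. By orthogonality, $\hat\beta_m^*=0$ implies $\hat\beta_m=0$. Therefore
$$\Pr(\hat{\mathcal A}=\mathcal A)\le\{1-1/(2\sqrt v)\}^{v-1}\to0.$$

*Example 3 (The moment bound must be uniform).* Let the errors be independent random signs, except that $\epsilon_{l^2}$ equals $\pm\sqrt l$ with probability $1/(2l)$ each and is zero otherwise. Each error is bounded and has variance one. Let column 1 be the indicator of the nonsquare indices. With $s=\lceil2\log n\rceil$, let column $k+1$ be the indicator of observation $(sk)^2$, for $1\le k\le\sqrt n/s$. Take $\beta=(1,0,\dots,0)^{\mathrm T}$ and $v_j=j$.

The probability that $\epsilon_{(sk)^2}^2=sk$ for some such $k$ is at least
$$1-\exp\Big\{-\sum_k(sk)^{-1}\Big\}\to1-e^{-1/4}.$$
If this happens and $\hat\sigma^2<2$, then $sk>\tau k$, so candidate $k+1$ has a smaller criterion value than candidate 1. An average supported on $\mathcal A=\{1\}$ has fit $P_1y$ and penalty at least $\tau$, so it cannot be a minimizer. Hence (4) and (7) fail.

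## 4. Discussion

Under the hypotheses of Theorem 2, PMA is a negligible perturbation of least squares in the smallest correct model. The proof gives the rates
$$D=O_p\{\phi_nv/(n^{1/2}b_n)\},\qquad 1-\hat w_{q^*}=O_p\{\phi_nv/(nb_n^2)\}.$$
For $b_n$ bounded below, ZZLC obtain the second rate for each underfitted weight and then sum over models. Bounding the total weight at once shortens the argument and saves the factor $v$.

As in ZZLC's theorems, the candidates here are nonrandom. Candidates ordered using the same data, for instance along a lasso path, are not covered.

## Appendix

### A.1. Proof of Lemma 1

For $w\in\mathcal W$, put
$$U=\sum_{j<q^*}w_j(P-P_j),\qquad V=\sum_{j>q^*}w_j(P_j-P),$$
so that $P(w)=P-U+V$. Since $(I-P)\mu=V\mu=0$,
$$y-P(w)y=Uy+(I-P-V)\epsilon.$$
The first term lies in the range of $P$ and the second is orthogonal to it. Using $(I-P)V=V$, we get
$$S_n(w)=\|(I-P)\epsilon\|^2+\tau v+\big\{\|Uy\|^2-\tau\operatorname{tr}U\big\}+\big\{\|V\epsilon\|^2-2\epsilon^{\mathrm T}V\epsilon+\tau\operatorname{tr}V\big\}. \tag{A.1}$$
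Moving all underfitted weight to $q^*$ makes the first brace zero and leaves the second unchanged. Moving all overfitted weight to $q^*$ does the reverse. Hence *both braces are nonpositive at $w=\hat w$*.

By the definition of $M$, $\epsilon^{\mathrm T}V\epsilon\le M\operatorname{tr}V$, so the second brace is at least $(\tau-2M)\operatorname{tr}V$. Thus $\operatorname{tr}V=\sum_{j>q^*}\hat w_j(v_j-v)=0$, which is the first claim. Now $X(\hat\beta-\hat\beta^*)=-Uy$, and the first brace gives
$$D^2\le\tau\operatorname{tr}U\le\tau v(1-\hat w_{q^*}).\qquad\square$$

### A.2. Proof of Lemma 2

Each ratio in the definition of $M$ has mean $\sigma^2$. Bounding the maximum by the sum settles the case of boundedly many overfitted candidates.

Now assume (3). For $r=1,2,4,\dots$, let $Q_r=P_j-P$, where $j\ge q^*$ is the largest index with $v_j-v\le r$. Every $j>q^*$ satisfies $r/2<v_j-v\le r$ for one such $r$, so nesting gives
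$$M\le2\sup_r\frac{\|Q_r\epsilon\|^2}{r}\le2\sigma^2+2\sum_r\frac{\big|\|Q_r\epsilon\|^2-E\|Q_r\epsilon\|^2\big|}{r}. \tag{A.2}$$
The entries $g_{il}$ of the projection $Q_r$ satisfy $g_{ii}\ge0$ and $\sum_{i,l}g_{il}^2=\sum_ig_{ii}\le r$. Write
$$\|Q_r\epsilon\|^2=\sum_{i\ne l}g_{il}\epsilon_i\epsilon_l+\sum_ig_{ii}\epsilon_i^2\,1(|\epsilon_i|\le r^{1/4})+\sum_ig_{ii}\epsilon_i^2\,1(|\epsilon_i|>r^{1/4}).$$
The first two sums have variances at most $2\sigma^4r$ and $\sigma^2r^{3/2}$. The third is nonnegative, with mean at most $Kr^{1-\kappa/4}$. The term indexed by $r$ in the series in (A.2) therefore has mean at most
$$\sqrt2\,\sigma^2r^{-1/2}+\sigma r^{-1/4}+2Kr^{-\kappa/4}.$$
This bound is free of $n$ and summable over powers of two. $\square$

### A.3. Proof of Theorem 2(i) and (ii)

By (C.2) and (5), $E\|\hat\beta^*-\beta\|^2\le\sigma^2v/(\kappa_1n)=o(b_n^2)$. Together with (C.1) and Lemma 2, this shows that the event
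$$\mathcal E_n=\big\{2M<\tau\le c_2\sigma^2\phi_n,\ \ |\hat\beta_m^*|\ge b_n/2\text{ for all }m\in\tilde{\mathcal A}\big\}$$
has probability tending to one. We work on $\mathcal E_n$ and put $\delta=1-\hat w_{q^*}$. By Lemma 1, the overfitted weights vanish, $\hat{\mathcal A}\subseteq\mathcal A$, and $D^2\le\tau v\delta$.

If $q^*=1$, then $\delta=D=0$. Otherwise the predictor $k=\max\tilde{\mathcal A}$ belongs to no underfitted model, so $\hat\beta_k^*-\hat\beta_k=\delta\hat\beta_k^*$. In both cases (C.2) gives
$$\delta b_n/2\le\|\hat\beta-\hat\beta^*\|\le D/(\kappa_1n)^{1/2}. \tag{A.3}$$
Substituting this bound on $\delta$ into $D^2\le\tau v\delta$ yields
$$D\le\frac{2\tau v}{(\kappa_1n)^{1/2}b_n}=o(1). \tag{A.4}$$
By (A.3) and (5), $\|\hat\beta-\hat\beta^*\|=o(n^{-1/2})=o(b_n)$. Hence $\tilde{\mathcal A}\subseteq\hat{\mathcal A}$ for large $n$, which proves (ii).

For (i), let $a=X^*(X^{*\mathrm T}X^*)^{-1/2}\alpha$, a unit vector in the range of $P$. On $\mathcal E_n$, the left side of (6) equals
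$$a^{\mathrm T}X(\hat\beta-\beta)=a^{\mathrm T}\epsilon+a^{\mathrm T}X(\hat\beta-\hat\beta^*),$$
and the last term is at most $D$ in absolute value. By (C.2) and (C.3),
$$\max_ia_i^2\le(\kappa_1n)^{-1}\max_i\sum_{m\le v}x_{im}^2\to0.$$
Thus $\sum_iE|a_i\epsilon_i|^{2+\kappa}\le K\max_i|a_i|^\kappa\to0$, and Lyapunov's theorem gives $a^{\mathrm T}\epsilon\xrightarrow{d}N(0,\sigma^2)$. $\square$

### A.4. Proof of Theorem 2(iii)

By part (ii), it remains to exclude exact zeros of $\hat\beta$ in $\mathcal A\setminus\tilde{\mathcal A}$.

*Boundedly many zero coefficients.* Take any sequence $m=m_n\in\mathcal A\setminus\tilde{\mathcal A}$. Choose $\alpha$ proportional to column $m$ of $(X^{*\mathrm T}X^*)^{-1/2}$. The left side of (6) is then a multiple of $\hat\beta_m$, so $\Pr(\hat\beta_m=0)\to0$. A union bound gives (7).

*Errors with densities.* For large $n$, we have $\hat w_{q^*}>0$ on $\mathcal E_n$, because (A.3) and (A.4) give $\delta=o(1)$. Also $v=\operatorname{tr}P=o(n)$ by (C.2) and (C.3), so $v<n$.

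Let $F=\{j<q^*:\hat w_j>0\}$. On $\mathcal E_n$, the vector $\hat w_F$ is a stationary point of the first brace in (A.1). Hence
$$2G_F\hat w_F=\tau(v-v_j)_{j\in F},$$
where $G_F$ is the Gram matrix of the vectors $(P-P_j)y$, $j\in F$. These are distinct tail sums of the orthogonal, almost surely nonzero vectors $(P_{l+1}-P_l)y$, $l<q^*$. So $G_F$ is almost surely invertible. Since $G_F$ and $\hat\beta^{(1)},\dots,\hat\beta^{(q^*)}$ depend only on $Py$, for $m\in\mathcal A$ we can write
$$\hat\beta_m=\hat\beta_m^*+\tau h_{F,m}(Py) \tag{A.5}$$
for a nonrandom function $h_{F,m}$, which is zero if $F$ is empty.

Now fix values of $F$, $m$, and $j^*$, and consider the right side of (A.5) conditionally on $Py$. Almost surely $\hat\beta_m^*\ne0$, so this expression vanishes for at most one value of $\tau$. But $\tau$ is a nonconstant polynomial in $(I-P)y$, which has a conditional density on the range of $I-P$. That value therefore has probability zero. A finite union over $F$, $m$, and $j^*$ gives (7). $\square$

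### A.5. Proof of Theorem 3

Let $H$ be the projection on the span of all candidate predictors. The function
$$S_n^\circ(w)=\|\mu+H\epsilon-P(w)y\|^2+\tau\operatorname{tr}P(w)$$
differs from $S_n(w)$ by $\|(I-H)\mu\|^2-\|(I-H)y\|^2$, so $\hat w$ minimizes it too.

Both $P(w)$ and $H-P(w)$ are averages of projections on subspaces of the range of $H$. Hence $\|P(w)\epsilon\|$ and $\|\{H-P(w)\}\epsilon\|$ are at most $\|H\epsilon\|$. Also $E\|H\epsilon\|^2=\sigma^2d_n$. Put
$$\rho=\|H\epsilon\|+(\tau d_n)^{1/2}+\sigma d_n^{1/2}.$$
By the triangle inequality, each of $S_n^\circ(w)^{1/2}$, $L_n(w)^{1/2}$, and $R_n(w)^{1/2}$ is within $\rho$ of $\|\mu-P(w)\mu\|$, for every $w$. Any two of these three functions thus differ by at most $2\rho$, and so do their infima. Consequently
$$\big|L_n(\hat w)^{1/2}-\xi_n^{1/2}\big|\le4\rho,\qquad \big|\inf_wL_n(w)^{1/2}-\xi_n^{1/2}\big|\le2\rho. \tag{A.6}$$
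The hypotheses give $\rho=o_p(\xi_n^{1/2})$. This proves (8) and $L_n(\hat w)/\xi_n\xrightarrow{p}1$, and hence (9) under uniform integrability.

Finally, suppose that $j^*$ is nonrandom. Then $\hat\sigma=\|u+e\|$, where
$$u=\frac{(I-P_{j^*})\mu}{(n-v_{j^*})^{1/2}},\qquad e=\frac{(I-P_{j^*})\epsilon}{(n-v_{j^*})^{1/2}},\qquad E\|e\|^2=\sigma^2.$$
By (C.1), $\|u\|\le\hat\sigma+\|e\|=O_p(1)$. Since $u$ is nonrandom, it is bounded, and $E\hat\sigma^2=\|u\|^2+\sigma^2=O(1)$. Therefore $E\rho^2=o(\xi_n)$. By (A.6), $\{L_n(\hat w)/\xi_n\}^{1/2}\to1$ in mean square, which gives (9). $\square$
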